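# A Sharp Threshold for Distributed Covariance Bounds in Interconnected Systems with Bounded-Degree Coupling Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the subsystems of a time-varying linear network can guarantee bounds on their own estimation error covariances that do not depend on the network size. The coupling graphs come from an arbitrary family of bounded degree, and the noises are white and uncorrelated across subsystems. Suppose that unit noise of age $t$ contributes at most $M^2\rho^{2t}$ to each local covariance. Let $\gamma$ be the exponential growth rate of the spectral radius of the $t$-hop adjacency matrices.

If $\rho^2\gamma<1$, a local condition based on a quartic Lyapunov function gives arbitrarily tight bounds and a size-independent robustness margin. If $\rho^2\gamma>1$, no deterministic scheme with a bounded model radius and a finite bit rate certifies all such systems, and arbitrarily small model errors can destabilize them.

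For a general family, the converse uses subsystems of unrestricted order. Bounded orders suffice for all graphs of degree at most $\Delta\ge3$, where the threshold is $\rho=(\Delta-1)^{-1/2}$, and for the planar ones, where it is $\rho=(\Delta-1)^{-1/4}$. Below the threshold, we also obtain a certified distributed estimator from independent local least-squares problems.

## I. Introduction

In distributed estimation, each subsystem reconstructs its own state and needs to know how accurate the result is. Its error covariance depends on the cross-covariances of its neighbors, and these depend on cross-covariances farther away. Zhang, Chen, Yu and Ho [1] therefore sought subsystem-level conditions for mean-square boundedness, together with covariance bounds that need no cross-covariances. Their conditions allow arbitrary coupling structures but are only sufficient. How much must be lost by working locally, and how the loss depends on the coupling structure, was left open.

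The closest methods fall into three groups.

1. Norm and small-gain conditions control the whole error vector through local inequalities [1], [2].
2. Covariance intersection [3] and partition-based filtering [4] inflate local covariances to cover unknown correlations.
3. Spatial truncation gives size-independent performance in the related control problem when balls in the graph grow subexponentially [5] or polynomially [6]. Subexponential growth is also a known condition for spectra in different $\ell^p$ spaces to agree [7].

On the negative side, Peng and Liu [8] bound the power of a distributed certificate by exhibiting systems with identical reports. Sako [9] characterized the spaces on which the spectral norm can be localized, and trees are among them. Subsystem covariances behave differently, since we show that they cannot be certified without loss even on trees.

To our knowledge, no earlier work gives matching possibility and impossibility results for these covariances. The contributions are as follows.

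- **Distributed stability conditions.** A local condition makes $\sum_i|\tilde x_i|^4$ contract. It yields covariance bounds of any prescribed accuracy whenever $\rho^2\gamma<1$.
- **An exact threshold for every bounded-degree family.** When $\rho^2\gamma>1$ and subsystem orders are unrestricted, every deterministic scheme of bounded radius and bit rate fails, even with unlimited memory. Robustness is lost at the same threshold.
- **Subsystems of bounded order.** The threshold is unchanged for families excluding a minor and for the family of all graphs with a given degree bound. Already for order two, certification is possible for all $\rho<1$ exactly when the family grows subexponentially.
- **Distributed estimator design.** Below the threshold, independent local least-squares problems give an estimator with one exchange per sampling period. Its certified covariance is, up to a prescribed tolerance, no larger than that of any estimator of the form in [1] satisfying the given decay and noise-gain bounds.

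*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $Z^\dagger$ the pseudoinverse. The semidefinite order is $\preceq$. The $i$th block row of $W$ is $W_i$, and $\|W\|_{\rm row}:=\max_i\|W_i\|$. For a block vector, $\|x\|_4:=(\sum_i|x_i|^4)^{1/4}$, and $\|W\|_4$ is the induced norm. A superscript $+$ denotes the value at the next instant.

## II. Problem Formulation

### A. Time-varying Interconnected System Model

The subsystems are the vertices of a finite undirected graph $G$ with distance $d$. They obey

$$
\begin{aligned}
x_i(k+1)&=\sum_{d(i,j)\le1}A_{ij}(k)x_j(k)+\Gamma_i(k)w_i(k),\\
y_i(k)&=C_i(k)x_i(k)+D_i(k)v_i(k).
\end{aligned}\tag{1}
$$

The dimension of $x_i$ is the *order* of subsystem $i$. A block matrix has *range* $t$ if its $(i,j)$ block vanishes whenever $d(i,j)>t$.

**Assumption 1 (Structure).** The graph $G$ belongs to a nonempty family $\mathcal G$ with degrees at most $\Delta$.

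**Assumption 2 (Noise).** The noises $w_i(k)$, $v_i(k)$ and the initial errors $\tilde x_i(0)$ have zero mean and identity covariance. They are all mutually uncorrelated.

Let $\mathcal A_t(G)$ be the $0/1$ matrix whose $(i,j)$ entry is one exactly when $d(i,j)\le t$. Put

$$
\Lambda_t:=\sup_{G\in\mathcal G}\|\mathcal A_t(G)\|,
$$

and let $\beta_t$ be the largest size of a ball of radius $t$ in the family. Since $\mathcal A_{s+t}\le\mathcal A_s\mathcal A_t$ entrywise, both sequences are submultiplicative. Hence the *spectral growth* and the *volume growth*

$$
\gamma:=\lim_t\Lambda_t^{1/t}=\inf_t\Lambda_t^{1/t},\qquad
g:=\lim_t\beta_t^{1/t}=\inf_t\beta_t^{1/t}\tag{2}
$$

exist. The family has *subexponential growth* if $g=1$.

### B. Problem of Interest

The estimator of [1] is

$$
\hat x(k)=A(k-1)\hat x(k-1)+K(k)\big[y(k)-C(k)A(k-1)\hat x(k-1)\big],\tag{3}
$$

with block-diagonal $K(k)$. Its error $\tilde x=x-\hat x$ satisfies

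$$
\tilde x(k)=F(k-1)\tilde x(k-1)+N(k)\xi(k).\tag{4}
$$

Here $F(k-1)=(I-K(k)C(k))A(k-1)$ has range one, $N(k)$ is block diagonal, and $\xi_i(k)=\mathrm{col}\{w_i(k-1),v_i(k)\}$. Set $\xi(0)=\tilde x(0)$ and $N(0)=I$, and suppose that $\|N(k)\|\le\nu$.

With $\Psi(k,s):=F(k-1)\cdots F(s)$ and $\Psi(k,k):=I$, the local error covariance is

$$
P_i(k)=\sum_{s=0}^k\Psi_i(k,s)N(s)N^{\rm T}(s)\Psi_i^{\rm T}(k,s).\tag{5}
$$

Up to the factor $\nu^2$, the worst case is $N\equiv I$, which we use in Definitions 1–3. A *system* means a sequence $F(k)$ of range one on some $G\in\mathcal G$. Every system arises from (1) and (3), for instance with $C=0$.

**Definition 1 (Mean-square decay).** For $M\ge1$ and $0<\rho<1$, the class $\mathcal S(M,\rho)$ consists of the systems with

$$
\|\Psi(k,s)\|_{\rm row}\le M\rho^{k-s}\qquad(k\ge s\ge0).
$$

**Remark 1.** Members of this class satisfy $\|P_i(k)\|\le M^2/(1-\rho^2)$, a size-independent form of the boundedness sought in [1]. Conversely, if the local covariances of $F/\rho$ are bounded by $M^2$, then $F\in\mathcal S(M,\rho)$. Thus $1/\rho$ plays the role of a gain margin.

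**Definition 2 (Distributed certification).** An *$(r,b)$-scheme* is a deterministic protocol with the following resources.

- Subsystem $i$ knows $G$, its own position, and the entire sequences $F_j(\cdot)$ with $d(i,j)\le r$ exactly.
- Memory and computation are unlimited.
- Each sampling period has $b$ rounds, in which every subsystem sends one bit to each neighbor.
- Any subsystem may raise an alarm at any time.

A class is *certifiable* if there are $r,b,c<\infty$ and a scheme with two properties. It raises no alarm on members of the class. On every system, $\max_i\|P_i(k)\|\le c$ whenever no alarm has been raised up to time $k$.

**Definition 3 (Robustness).** The distance between two systems with the same graph and orders is $\sup_k\|F(k)-F'(k)\|_{\rm row}$. A class is *robust* if, for some $\delta>0$, the local covariances of all systems within distance $\delta$ of it have a common bound. It is *fragile* if, for every $\delta>0$, some time-invariant system with spectral radius greater than one lies within distance $\delta$ of it.

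We address two problems.

1. **Distributed stability analysis:** Determine for which $\rho$ the class $\mathcal S(M,\rho)$ is certifiable or robust.
2. **Distributed estimator design:** In that range, compute an estimator and valid covariance bounds from local information.

**Remark 2.** A local stability condition is a scheme with $b=0$. A finite-rate recursion producing valid bounds $\hat P_i(k)\succeq P_i(k)$ is also a scheme, with an alarm when $\|\hat P_i(k)\|>c$. If a class is not certifiable, every such recursion is therefore unbounded on it.

**Remark 3.** We do not use the bound in [1, Theorem 2], whose proof treats an entrywise inequality as a matrix inequality. For scalar subsystems with $A_{11}=1$, $A_{12}=-1$ and uncorrelated errors of unit variance, it assigns the value $0$ to a propagated variance that equals $2$.

## III. Main Results

We first give the sufficient conditions, then prove that they are sharp, and finally design the estimator.

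### A. Distributed Stability Conditions

The next proposition evaluates $\gamma$ in the main cases. It is proved in the Appendix.

**Proposition 1.** Every family satisfies $\sqrt g\le\gamma\le g$. If the family excludes a fixed minor, then $\gamma=\sqrt g$. For $\Delta\ge3$:

- the family of all graphs of degree at most $\Delta$ has $\gamma=\Delta-1$;
- its subfamilies of trees and of planar graphs have $\gamma=\sqrt{\Delta-1}$.

The row norm controls the terms of (5) and can be computed locally, but it is not submultiplicative. The following comparison removes this difficulty.

**Lemma 1.** If $W$ has range $t$, then, for any block dimensions,

$$
\|W\|_{\rm row}\le\|W\|_4\le\sqrt{\Lambda_t}\,\|W\|_{\rm row}.\tag{6}
$$

**Proof.** The first inequality follows from $|W_ix|\le\|Wx\|_4$ and $\|x\|_4\le|x|$. For the second,

$$
|W_ix|^2\le\|W\|_{\rm row}^2\sum_{d(i,j)\le t}|x_j|^2 .
$$

Thus the vector $(|W_ix|^2)_i$ is bounded entrywise by $\|W\|_{\rm row}^2\,\mathcal A_t(G)\,(|x_j|^2)_j$. Taking Euclidean norms gives $\|Wx\|_4^2\le\Lambda_t\|W\|_{\rm row}^2\|x\|_4^2$. ∎

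**Theorem 1 (Distributed stability conditions).** Fix $T\ge1$, $c\ge1$ and $0<\theta<1$. Suppose that every subsystem satisfies the following inequalities whenever the time indices are nonnegative:

- C1) $\Lambda_t\|\Psi_i(k,k-t)\|^2\le c$ for $0\le t<T$;
- C2) $\Lambda_T\|\Psi_i(k,k-T)\|^2\le\theta$.

Let $\bar P_i(k)$ be the part of the sum (5) with $k-s<T$. Then

$$
\|P_i(k)\|\le\frac{\nu^2cT}{1-\theta},\qquad
\bar P_i(k)\preceq P_i(k)\preceq\bar P_i(k)+\frac{\nu^2cT\theta}{1-\theta}I.\tag{7}
$$

The conditions and $\bar P_i(k)$ use only model data within distance $T$ of $i$ from the last $T$ steps. The conclusion at time $k$ needs the conditions only up to time $k$.

**Proof.** Split $\Psi(k,s)$ into $\lfloor(k-s)/T\rfloor$ factors of length $T$ and one shorter factor. A factor of length $t$ has range $t$. Lemma 1 and submultiplicativity of $\|\cdot\|_4$ give

$$
\|\Psi(k,s)\|_{\rm row}^2\le\|\Psi(k,s)\|_4^2\le c\,\theta^{\lfloor(k-s)/T\rfloor}.
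$$

Summing in (5), first over all $s$ and then over $k-s\ge T$, proves (7). ∎

Condition C2 makes the quartic function $\sum_i|\tilde x_i|^4$ contract by the factor $\theta^2$ in $T$ noise-free steps.

### B. Sharpness of the Conditions

**Theorem 2 (Threshold).** Let $\mathcal G$ be any bounded-degree family, and let the subsystem orders be unrestricted.

- (a) If $\rho^2\gamma<1$, then $\mathcal S(M,\rho)$ is robust and is certified by C1–C2. The gap in (7) is at most $\varepsilon\in(0,1)$ for some $T=O(1+\log(1/\varepsilon))$, independent of the network size and the orders.
- (b) If $\rho^2\gamma>1$, then $\mathcal S(M,\rho)$ is fragile and not certifiable. This already holds for $M=1$ and time-invariant systems.

The proof of (b) uses the rectangle property of communication protocols [10]. Choose some subsystems, called *sites*, at pairwise distance greater than $2r$. The *record* of a run is the list of messages sent, up to a fixed time $k^*$, by the subsystems within distance $r$ of a site.

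**Lemma 2.** Suppose that several systems differ only in the block rows of the sites and have the same record. Form a new system by taking the sequence of block rows of each site from any one of them. Then, up to time $k^*$, each subsystem of the new system has the same data and received messages as in one of the original systems.

**Proof.** A subsystem farther than $r$ from all sites has the same data in all the original systems. By induction on the rounds, all messages therefore agree in those systems. In the new system, each subsystem sees at most one site, so its data agree with those in one original system. A second induction shows that the same messages are sent again. ∎

Our examples share the following conventions. Each scalar state variable has a *phase* modulo some period. It is updated from variables of the preceding phase, with a factor $\rho$. A subsystem assigned no variable receives one with zero dynamics.

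We call a scalar row of $\rho^{s-k}\Psi(k,s)$ a *normalized row* and follow it backwards as $s$ decreases. Rows of different phases have disjoint supports. Consequently, an example lies in $\mathcal S(1,\rho)$ if

> (∗) every normalized row has norm at most one, and rows of the same phase within one subsystem have disjoint supports.

**Proof of Theorem 2.** (a) Take $c=M^2\sup_t\Lambda_t\rho^{2t}$ and $\theta=M^2\Lambda_T\rho^{2T}$. By (2), $c$ is finite and $\theta$ tends to zero exponentially in $T$. Theorem 1 gives certification and the stated accuracy.

For robustness, fix $T$ with $\theta\le1/4$. By (6), members of the class satisfy $\|F(k)\|_4\le M\sqrt{\Delta+1}$. A perturbation of size $\delta$ has induced norm at most $\delta\sqrt{\Delta+1}$. Products of at most $T$ factors therefore change by $O(\delta)$, uniformly over the class. For small $\delta$, C1–C2 hold with the constants $2c$ and $1/2$.

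(b) *Step 1: A matrix with unit rows and large spectral radius.* Fix $r$, let $R>4r$, and choose $G\in\mathcal G$ with $\|\mathcal A_{R-4r}(G)\|\ge\gamma^{R-4r}/2$. Let $S$ be a maximal set of vertices at pairwise distance greater than $2r$. These are the sites. Let $\mathcal B$ be the principal submatrix of $\mathcal A_R(G)$ on $S$.

Assign each vertex to a site within distance $2r$, and let $Y$ be the $0/1$ matrix of this assignment. Then $\mathcal A_{R-4r}(G)\le Y\mathcal BY^{\rm T}$ entrywise, and $\|Y\|^2\le\beta_{2r}$. Hence

$$
\lambda:=\|\mathcal B\|\ge\frac{\gamma^{R-4r}}{2\beta_{2r}}.\tag{8}
$$

Restrict $S$ and $\mathcal B$ to an irreducible component of norm $\lambda$, with Perron vector $\phi>0$. Define

$$
W_{ij}:=\mathcal B_{ij}\sqrt{\frac{\phi_j}{\lambda\phi_i}} .
$$

This is the entrywise square root of the transition matrix of Parry's Markov chain [11], so its rows have norm one. It is similar to $\mathcal B/\sqrt\lambda$ and thus has spectral radius $\sqrt\lambda$. By (8),

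$$
\rho^{R+1}\sqrt\lambda\to\infty\qquad(R\to\infty).\tag{9}
$$

*Step 2: Realization by neighbor couplings.* For $j\in S$ and $d(v,j)\le t\le R$, subsystem $v$ holds a variable $z_{v,j,t}$ of phase $t$ modulo $R+1$. Let $p(v,j)$ be a neighbor of $v$ closer to $j$, with $p(j,j)=j$. For $\sigma\in[0,1]^S$, define the system $F[\sigma]$ by

$$
z_{v,j,t}^+=\rho\,z_{p(v,j),j,t-1}\qquad(t\ge1),\tag{10}
$$

$$
z_{i,i,0}^+=\rho\,\sigma_i\sum_jW_{ij}z_{i,j,R}\qquad(i\in S).\tag{11}
$$

The coefficient $\sigma_i$ occurs only in the block row of site $i$.

Suppose that at most one $\sigma_i$ is nonzero. We verify (∗). For $t$ backward steps, the normalized row of $z_{v,j,t}$ is a coordinate vector with middle index $j$. It then continues as the row of $z_{j,j,0}$.

For the next $R+1$ steps, that row has the entries $\sigma_jW_{jj'}$ at distinct variables, so its norm is $\sigma_j$. On the following step, only the entry belonging to the active site can survive, and the argument repeats. Thus all norms are at most one.

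Two rows of phase $t$ in one subsystem have different middle indices. They are distinct coordinate vectors for $t$ steps, and afterwards at most one of them is nonzero. Hence $F[\sigma]\in\mathcal S(1,\rho)$.

In contrast, $F[\delta\mathbf 1]^{R+1}$ acts on the variables of phase zero as $\delta\rho^{R+1}W$. By (9), its spectral radius exceeds one for large $R$. Since $F[\delta\mathbf 1]$ is within distance $\delta$ of $F[0]$, the class is fragile.

*Step 3: Every scheme fails.* Suppose that an $(r,b)$-scheme certifies the class with constant $c$. Choose $R$ so that $F[\mathbf 1]$ has spectral radius greater than one. Then $m:=|S|\ge2$, and some local covariance of $F[\mathbf 1]$ has norm greater than $c$ at some time $k^*$.

Place $n$ uncoupled copies of (10)–(11) on $G$. For $f:\{1,\dots,n\}\to S$, set $\sigma_j=1$ in copy $a$ if $f(a)=j$, and $\sigma_j=0$ otherwise. All these $m^n$ systems lie in $\mathcal S(1,\rho)$.

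The number of possible records up to time $k^*$ has a bound $Z$ independent of $n$. Choose $n$ with $m^n>Z(m-1)^n$. Then more than $(m-1)^n$ functions $f$ share a record. Among them, some coordinate $a$ must take all $m$ values. This is the counting argument for multiparty disjointness [12].

For each site $j$, choose such a function $f_j$ with $f_j(a)=j$, and give site $j$ its block row under $f_j$. By Lemma 2, the resulting system raises no alarm up to time $k^*$. Its $a$th copy is $F[\mathbf 1]$, which contradicts the bound $c$. ∎

### C. Subsystems of Bounded Order

The preceding construction uses large subsystems. In the main cases they can be avoided.

**Theorem 3 (Bounded orders).** The class $\mathcal S(1,\rho)$ is fragile and not certifiable in each of the following settings.

- (a) The family is arbitrary, $\rho^4g>1$, and all orders are at most two.
- (b) The family consists of all graphs of degree at most $\Delta\ge3$, $\rho^2(\Delta-1)>1$, and all orders are at most a suitable constant depending only on $\rho$ and $\Delta$.

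Time variation now replaces the parallel copies. Group $2p$ sites into $p$ pairs, and give each pair $\pi$ a window of $D$ consecutive instants. Its two sites own coefficient sequences $u_\pi,u'_\pi\in\{1/J,2/J,\dots,1\}^D$ in that window, with zero coefficients outside it. A choice is *matched* if $u_\pi=u'_\pi$ for every pair.

**Lemma 3.** Fix a scheme, an integer $L\ge1$ and $\eta\in(0,1)$. There is $J$, independent of the graph and of $p$ and $D$, for which some choice $(u,u')$ and some window position $t$ have the following properties.

- Up to time $LD$, each subsystem has the same data and received messages as under some matched choice.
- The difference $u_\pi(t)-u'_\pi(t)$ is nonnegative for every pair. It is at least $1/J$ for all but at most $\eta p$ pairs.

**Proof.** There are $J^{pD}$ matched choices and at most $Z^{pD}$ records, where $Z=2^{2\Delta\beta_rb(L+1)}$. At most $2^{pD}J^{(1-\eta)pD}$ matched choices agree with a given one in $\eta pD$ or more coordinates.

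Take $J^\eta>2Z$. Then two matched choices share a record and agree in fewer than $\eta pD$ coordinates. At some position $t$, they agree for fewer than $\eta p$ pairs. In each pair, give the first site the sequence that is larger at $t$, and give the second site the other sequence. Lemma 2 applies. ∎

**Proof of Theorem 3.** (a) Fix $r$. By (2), for every $R$ some ball of radius $R$, with center $o$, has at least $g^R$ vertices. One of its spheres, of radius $h\le R$, therefore contains an even number

$$
m\ge\frac{g^R}{(R+1)\beta_{2r}}-1\tag{12}
$$

of vertices at pairwise distance greater than $2r$. Take them as sites. Since $\rho^4g>1$, we have $\rho^{4h}m\to\infty$ as $R\to\infty$.

The paths from $o$ to the sites in a breadth-first tree form a tree whose leaves are the sites. Let $m_v$ be the number of leaves at or below $v$. Vertex $v$ holds two variables, with dynamics

$$
\begin{aligned}
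a_v^+&=\rho\,a_{\mathrm{parent}(v)}\quad(v\ne o),& a_o^+&=\rho\,z_o,\\
z_v^+&=\rho\sum_{v'\text{ child of }v}\sqrt{m_{v'}/m_v}\;z_{v'}\quad(v\text{ not a leaf}),& z_j^+&=\rho\,\sigma_j(k)a_j\quad(j\text{ a leaf}).
\end{aligned}\tag{13}
$$

At depth $t$, the phases of $a_v$ and $z_v$ are $t$ and $2h+1-t$ modulo $D:=2h+2$, which are distinct. List the leaves in depth-first order and pair consecutive leaves. The coefficients $\sigma_j$ of pair $\pi$ are $u_\pi$ and $-u'_\pi$.

Under a matched choice, or with $\sigma\equiv0$, the sum of $\sigma_j(k)$ over any interval of leaves has modulus at most one. We verify (∗).

The normalized row of $a_v$ is a coordinate vector until it reaches $z_o$. The row of $z_v$ first has the entries $\sqrt{m_{v'}/m_v}$ on the descendants at one depth, so it has norm one. After passing the leaves, its entry at $a_{v'}$ is $m_v^{-1/2}$ times the sum of $\sigma_j$ over the leaves below both $v$ and $v'$. These leaves form an interval, and at most $m_v$ entries are nonzero, so the norm is at most one. At $a_o$ the row has a single entry, and the argument repeats. These systems therefore lie in $\mathcal S(1,\rho)$.

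For any coefficients, the gain from $a_o(t)$ to $a_o(t+D)$ is

$$
\rho^Dm^{-1/2}\sum_j\sigma_j(t+h).\tag{14}
$$

For $\sigma\equiv\delta$, this equals $\delta\rho^D\sqrt m$ and is an eigenvalue of $F^D$. It exceeds one for large $R$, which proves fragility.

Now apply Lemma 3 with windows $\{h,\dots,h+D-1\}$, $L=2$ and $\eta=1/2$. A scheme that is silent on the class stays silent up to time $2D$. However, for some $t<D$, the gain (14) is at least $\rho^D\sqrt m/(4J)$. By (5),

$$
\|P_o(t+D)\|\ge\frac{\rho^{4h+4}m}{16J^2}\to\infty .
$$

(b) *Step 1: A switch.* There are $\Delta$-regular graphs with $l\to\infty$ vertices and diameter $R_0=(1+o(1))\log_{\Delta-1}l$ [13]. Fix an integer $a$ with $(1+1/a)\log_{\Delta-1}\rho^{-2}<1$.

Greedily select $n\ge c_al$ edges at pairwise distance at least $a$, where $c_a>0$ is independent of $l$. Subdivide each selected edge, and attach a pendant vertex, called a *terminal*, to the new vertex. An original shortest path uses at most $R_0/a+1$ selected edges. Hence any two terminals are within distance $R:=\lfloor(1+1/a)R_0\rfloor+5$. For large $l$,

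$$
\rho^{2(R+2)}n>1.\tag{15}
$$

Fix one such graph and call it a *switch*. Equip it with the relays (10), with $j$ ranging over the terminals. Terminal $i$ has the input $z_{i,i,0}$ and an output variable with update $\rho n^{-1/2}\sum_jz_{i,j,R}$. The orders are at most $n(R+1)+1$, which depends only on $\rho$ and $\Delta$.

By (15), we can also fix $\ell\ge2$ with

$$
\rho^{2(\ell+1)(R+2)}n^{\ell-1}>1.\tag{16}
$$

*Step 2: The network.* Index $m=n^h$ signal lines by $\{1,\dots,n\}^h$. A *stage* consists of $h$ layers of disjoint switches, followed by one gate on each line. In layer $t$, each group of $n$ lines differing only in digit $t$ passes through one switch, as in a butterfly network. A line enters and leaves a switch at the same terminal.

A *gate* is a cycle of length $4r+4$ with one variable per vertex. Its entry and exit are opposite vertices, and the two vertices halfway between them form a pair of sites. The signal is copied along both halves and multiplied by $u_\pi$ and $-u'_\pi$, respectively, on entering the sites. The exit forms $2^{-1/2}$ times the sum of the two signals.

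Join consecutive terminals and gates on each line by an edge, along which the signal is copied. Every update carries the factor $\rho$. Connect $\ell$ stages in a ring. The degrees are at most $\Delta$, and the sites are more than $2r$ apart. A stage takes $D=h(R+2)+2r+3$ steps, and position within a stage defines the phase.

Consider a matched choice, or zero coefficients. Followed backwards, the $n$ inputs of a switch depend on disjoint sets of lines until they have crossed the preceding gates. Their rows thus have disjoint supports, and the factor $n^{-1/2}$ keeps the normalized norms at most one. The gates do not increase these norms, and the two halves cancel at each gate entry. A variable inside a gate, before its exit, has a row with a single entry of modulus at most one until it reaches a switch output. Finally, variables of equal phase in one subsystem are copies of different switch inputs. Hence (∗) holds.

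*Step 3: Amplification.* Apart from the factors $\rho$, the $h$ layers replace every line by $m^{-1/2}$ times the sum of all lines. With $u\equiv\delta$ and $u'\equiv0$ at all times, a common signal therefore gains the factor $\delta\rho^D\sqrt{m/2}$ per stage. By (15), this exceeds one for large $h$, proving fragility.

For a given scheme, choose the windows so that a signal leaving the first inputs at time $t\in\{0,\dots,D-1\}$ meets every pair at window position $t$. Apply Lemma 3 with $L=\ell+2$ and $\eta=1/(2\ell)$. In every stage,

$$
\sum_\pi\big(u_\pi(t)-u'_\pi(t)\big)\ge\frac m{2J}.
$$

Follow one input around the ring and once more through the first $h$ layers. The gain to any output is at least

$$
\rho^{(\ell+1)D}\,m^{-1/2}\Big(\frac{\sqrt m}{3J}\Big)^{\ell}.
$$

By (16), this tends to infinity with $h$. By (5), so does a local covariance, at a time up to which a scheme silent on the class has raised no alarm. ∎

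**Corollary 1.** The following statements are equivalent, both for unrestricted orders and for orders at most two:

- $\mathcal S(M,\rho)$ is certifiable for all $M\ge1$ and $\rho<1$;
- $\mathcal S(M,\rho)$ is robust for all $M\ge1$ and $\rho<1$;
- $\mathcal G$ has subexponential growth.

For a family excluding a fixed minor, the threshold in both settings is $\rho=g^{-1/4}$.

**Proof.** Combine Proposition 1, Theorem 2(a) and Theorem 3(a). ∎

**Remark 4.** The exponent four matters. In (13) with $\sigma\equiv0$, the initial value of $a_o$ reaches $m$ leaves, so the full covariance satisfies $\|P(h)\|\ge\rho^{2h}m$. If the initial leaf variables $z_j$ were perfectly correlated, the variance of $z_o(h)$ would also be at least $\rho^{2h}m$. By (12), this quantity is unbounded once $\rho^2g>1$.

Thus conditions that bound $\|P(k)\|$ uniformly, as in [1], cannot cover the class beyond $\rho=g^{-1/2}$. The same holds for bounds valid under arbitrary cross-covariances, as in [3]. On planar families, Theorem 1 reaches $g^{-1/4}$.

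### D. Optimization-based Distributed Estimator

Conditions C1–C2 constrain each block row separately, which allows independent designs. Row-wise design appears in localized Kalman filtering [14], and exponential weighting in fading-memory filtering [15]. Lemma 1 tells us how much weighting is sufficient.

For $k\ge1$, put $\tau=\min\{k,T\}$. Let $\bar x(s)$ be the open-loop prediction from $\hat x(k-\tau)$. Let $\zeta_i(k)$ stack the residuals $y_j(s)-C_j(s)\bar x_j(s)$ with $k-\tau<s\le k$ and $d(i,j)\le k-s$. Define

$$
\hat x_i(k)=\bar x_i(k)+H_i(k)\zeta_i(k).\tag{17}
$$

The required measurements, estimates and model data reach subsystem $i$ in time when forwarded one hop per period. Substituting (1) gives

$$
\tilde x_i(k)=\sum_{t=0}^{\tau-1}E_i(k,t)\xi(k-t)+E_i(k,\tau)\tilde x(k-\tau).\tag{18}
$$

Each $E_i(k,t)$ is affine in $H_i(k)$ and involves no other gain. The matrix $E(k,t)$ has range $t$. Indeed, a disturbance at time $k-t$ travels at most $s-k+t$ hops before time $s$, and the residuals of that time are collected within distance $k-s$.

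Fix $\mu>\gamma$ and $0<\varepsilon\le1$, and set

$$
\Pi_i(k):=\sum_{t=0}^{\tau}(1+\varepsilon\mu^t)E_i(k,t)E_i^{\rm T}(k,t).\tag{19}
$$

Stacking the weighted coefficients writes (19) as $(X_i-H_iZ_i)(X_i-H_iZ_i)^{\rm T}$, with locally known $X_i$ and $Z_i$. We choose $H_i(k)=X_iZ_i^\dagger$, which minimizes it in the semidefinite order.

**Theorem 4.** For $p>0$, define

$$
\theta:=\frac{p\Lambda_T}{\varepsilon\mu^T},\qquad
c:=\frac p\varepsilon\sum_{t=0}^T\frac{\Lambda_t}{\mu^t}.
$$

(a) If $\theta<1$ and $\Pi_i(k)\preceq pI$ for all $i$ and $k\ge1$, then the error covariance of (17) satisfies

$$
P_i(k)\preceq\hat P_i(k):=\Pi_i(k)+\frac{c\theta}{1-\theta}I.\tag{20}
$$

(b) Let $\gamma<\mu<\rho^{-2}$ and $p=2M^2\nu^2/(1-\mu\rho^2)$. There is $T=O(1+\log(1/\varepsilon))$, independent of the network size and the orders, with the following property. Suppose that some gains $K$ in (3) give $F\in\mathcal S(M,\rho)$ and $\|N(k)\|\le\nu$. Then the hypotheses of (a) hold, and

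$$
\hat P_i(k)\preceq P_i^K(k)+p\varepsilon I
$$

for every $i$, every $k\ge1$ and every such $K$. Here $P_i^K$ is the error covariance of (3).

**Proof.** (a) For $k\le T$, equation (18) gives $P_i(k)\preceq\Pi_i(k)$. In general, (19) and Lemma 1 imply

$$
\|E(k,t)\|_4^2\le\frac{p\Lambda_t}{\varepsilon\mu^t}.
$$

For $k>T$, the first sum in (18) has covariance at most $\Pi_i(k)$. Expand the last term repeatedly by (18). It becomes a sum of uncorrelated terms, also uncorrelated with the first sum. Each contains $a\ge1$ factors $E(\cdot,T)$, followed by one factor $E(\cdot,t)$ with $t\le T$. By (6), its covariance has norm at most $\sum_{a\ge1}c\theta^a$. This proves (20).

(b) Restart (3) at time $k-\tau$ from $\hat x(k-\tau)$. Its deviation $e$ from $\bar x$ obeys

$$
e(s)=F(s-1)e(s-1)+K(s)\big[y(s)-C(s)\bar x(s)\big],\qquad e(k-\tau)=0.
$$

Since $\Psi(k,s)$ has range $k-s$, the resulting estimate has the form (17). Its coefficients in (18) are $\Psi_i(k,k-t)N(k-t)$ for $t<\tau$, and $\Psi_i(k,k-\tau)$ for $t=\tau$. Each has norm at most $M\nu\rho^t$. Minimality and $1+\varepsilon\mu^t\le2\mu^t$ give

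$$
\Pi_i(k)\preceq pI,\qquad
\Pi_i(k)\preceq P_i^K(k)+\Big(M^2\rho^{2T}+\frac{p\varepsilon}2\Big)I .
$$

Because $\mu>\gamma$, the product $\varepsilon c$ is bounded and $\varepsilon\theta$ decays exponentially in $T$. Hence some $T=O(1+\log(1/\varepsilon))$ gives $\theta\le1/2$ and $M^2\rho^{2T}+2c\theta\le p\varepsilon/2$. ∎

**Algorithm 1 (Subsystem $i$ at time $k$).**

1. Collect the local measurement and the data forwarded by the neighbors.
2. Form $X_i$ and $Z_i$, and compute $H_i(k)=X_iZ_i^\dagger$.
3. Raise an alarm unless $\Pi_i(k)\preceq pI$.
4. Compute $\hat x_i(k)$ from (17) and $\hat P_i(k)$ from (20).
5. Forward the measurements, estimates and model data of age at most $T$.

**Remark 5.** No gains or cross-covariances are exchanged, and the comparison gains $K$ need not be known. Message sizes depend on $T$, $\beta_T$ and the local dimensions. They do not depend on the network size, but they can be much larger than those of (3).

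## IV. Illustrative Example

Consider (13) on the complete binary tree of depth $h$, with all $2^h$ leaves in use and $\sigma\equiv0$. This family has $g=2$ and $\gamma=\sqrt2$, so the threshold is $2^{-1/4}\approx0.841$. The values below come from the formulas above, without simulation.

For $\rho=0.8$, every local covariance has norm at most $2.78$, and Theorem 1 certifies arbitrarily tight bounds uniformly in $h$. The two kinds of bounds in Remark 4 are at least $1.28^h$, which is about $139$ at $h=20$.

For $\rho=0.95$, every local covariance has norm at most $10.26$. By (14), a perturbation $\sigma\equiv\delta$ destabilizes the system when $\delta>\rho^{-2h-2}2^{-h/2}$.

| Depth $h$ | 10 | 20 | 30 |
|---|---|---|---|
| Critical $\delta$ (approximate) | $0.097$ | $0.0084$ | $0.00073$ |

The nominal bound does not change with the depth, while the tolerance to model error tends to zero.

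## V. Conclusion

For every bounded-degree family of coupling graphs, with subsystem orders unrestricted, $\rho^2\gamma=1$ is the threshold for size-independent certification and robustness of local error covariances. A quartic Lyapunov function attains it and leads to a decoupled estimator design. Bounded orders give the same threshold for families excluding a minor and for the family of all graphs with a given degree bound.

Three questions remain open. We do not decide certification at $\rho^2\gamma=1$. For a fixed order on a general family, we locate the threshold only between $\gamma^{-1/2}$ and $g^{-1/4}$. Finally, randomized schemes that may fail with small probability are outside Definition 2, although they cannot remove the fragility.

## VI. Appendix

**Proof of Proposition 1.** The norm of the symmetric matrix $\mathcal A_t(G)$ lies between its largest Euclidean row norm and its largest row sum. Thus $\sqrt{\beta_t}\le\Lambda_t\le\beta_t$, and $\sqrt g\le\gamma\le g$.

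Given a linear order of the vertices, call $j$ *weakly $t$-reachable* from $i$ if $j$ is the least vertex on some path of length at most $t$ from $i$ to $j$. By [16], a graph without a $K_q$ minor, $q\ge4$, has for each $t$ an order in which at most

$$
\omega_t:=\binom{t+q-2}{q-2}(q-3)(2t+1)
$$

vertices are weakly $t$-reachable from any vertex.

Fix such an order. For $a\le t$, let $Y_a$ be the $0/1$ matrix of weak $a$-reachability. Its row sums are at most $\omega_t$ and its column sums at most $\beta_a$, so $\|Y_a\|^2\le\omega_t\beta_a$. Splitting a path at its least vertex gives $\mathcal A_t\le\sum_{a=0}^tY_aY_{t-a}^{\rm T}$ entrywise. Therefore

$$
\Lambda_t\le\omega_t\sum_{a=0}^t\sqrt{\beta_a\beta_{t-a}} .
$$

For every $g'>g$, we have $\beta_a\le\mathrm{const}\cdot(g')^a$. Since $\omega_t$ is polynomial in $t$, it follows that $\gamma\le\sqrt g$.

Degrees at most $\Delta$ imply $g\le\Delta-1$. Trees attain this value, and planar graphs exclude $K_5$ as a minor. Both of these families therefore have $\gamma=\sqrt{\Delta-1}$.

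Finally, finite $\Delta$-regular graphs of arbitrarily large girth exist. When the girth exceeds $2t$, every row sum of $\mathcal A_t(G)$ is at least $(\Delta-1)^t$, and so is its norm. Hence the family of all graphs of degree at most $\Delta$ has $\gamma=\Delta-1$. ∎

## References

[1] Y. Zhang, B. Chen, L. Yu, and D. W. C. Ho, "Distributed estimation for interconnected systems with arbitrary coupling structures," arXiv:2206.00221, 2022.

[2] C. Gatke, J. D. Schiller, and M. A. Müller, "Small-gain analysis of exponential incremental input/output-to-state stability for large-scale distributed systems," arXiv:2604.07081, 2026.

[3] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conference*, 1997.

[4] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," *IEEE Transactions on Control of Network Systems*, vol. 5, 2018.

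[5] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM Journal on Control and Optimization*, vol. 61, 2023.

[6] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[7] F. Bauer, B. Hua, and M. Keller, "On the $l^p$ spectrum of Laplacians on graphs," *Advances in Mathematics*, vol. 248, 2013.

[8] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[9] H. Sako, "Property A and the operator norm localization property for discrete metric spaces," *Journal für die reine und angewandte Mathematik*, vol. 690, 2014.

[10] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[11] W. Parry, "Intrinsic Markov chains," *Transactions of the American Mathematical Society*, vol. 112, 1964.

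[12] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *Journal of Computer and System Sciences*, vol. 58, 1999.

[13] B. Bollobás and W. Fernandez de la Vega, "The diameter of random regular graphs," *Combinatorica*, vol. 2, 1982.

[14] Y.-S. Wang, S. You, and N. Matni, "Localized distributed Kalman filters for large-scale systems," *IFAC-PapersOnLine*, vol. 48, no. 22, 2015.

[15] H. W. Sorenson and J. E. Sacks, "Recursive fading memory filtering," *Information Sciences*, vol. 3, 1971.

[16] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, and S. Siebertz, "On the generalised colouring numbers of graphs that exclude a fixed minor," *European Journal of Combinatorics*, vol. 66, 2017.
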